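\documentclass[prx,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Random sampling for quantum anomaly detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anomaly detection asks how far a new datum lies from a collection of
`normal' ones. When the data are $M$ quantum states of dimension $d$, Liu and
Rebentrost showed that the proximity measures of kernel principal component
analysis and of the one-class support vector machine can be estimated with
resources logarithmic in $d$ and, for pure states, in $M$. Their derivation
uses postselection, density matrix exponentiation and quantum matrix
inversion. We give an elementary proof that uses only overlap tests on
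randomly chosen pairs of states. The main step is a scalar recursion which,
when stopped at a random time, is an unbiased estimator of the output of the
support vector machine. No low-rank assumption is needed. The same proof gives
logarithmic dependence on $M$ for mixed states, which Liu and Rebentrost left
open.
\end{abstract}
\maketitle

\section{Introduction}
Many quantum algorithms for machine learning reach a cost logarithmic in the
size of the training set by loading the whole set in superposition and
applying quantum linear algebra to it. In anomaly detection
\cite{chandola}, however, the desired output is a single number, the proximity
measure of a new datum. One may then hope that a few randomly chosen training
data are enough.

Liu and Rebentrost \cite{LR} studied this task for unknown quantum states.
They defined proximity measures based on kernel principal component analysis
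(PCA) \cite{hoffmann} and on the least-squares one-class support vector
machine (SVM) \cite{choi}. Their main result is that, for $M$ training states
of dimension $d$, both can be estimated with resources logarithmic in $d$, and
also in $M$ if the states are pure. For kernel PCA they prepare centered
states by postselection. For the SVM they extend density matrix exponentiation
\cite{LMR} to entrywise products, run quantum matrix inversion \cite{HHL}, and
read out the result by interference.

Later quantum algorithms treat classical data at a cost polynomial in $d$
\cite{guo}, or compute different anomaly scores \cite{yuan}. Quantum-inspired
algorithms replace matrix inversion by sampling, both for SVMs
\cite{ding,chia} and for linear systems and regression \cite{GST,SM,chen}.
They read entries of the data vectors, which are not available for unknown
states. For hinge-loss SVMs with measured kernels, a cost independent of $M$
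was derived in \cite{gentinetta}, under an empirically supported assumption
about the effect of measurement noise.

In this paper we prove the result of \cite{LR} by computing means and second
moments. The precise statement is as follows. \emph{Let $M,d\ge2$ and
$0<\epsilon,\lambda\le1$, where $\lambda$ is the SVM regularisation parameter,
called $P_T$ in \cite{LR}. For arbitrary states, each of the four proximity
measures of \cite{LR} can be estimated to additive error $\epsilon$, with
probability at least $2/3$, using the number of overlap tests given in
Table~\ref{tab}. Each test costs $\cO(1)$ state preparations and
$\cO(\log(Md))$ other operations.}

\begin{table}[b]
\begin{ruledtabular}
\begin{tabular}{ll}
Proximity measure & Number of tests\\ \hline
Kernel PCA, pure or mixed & $\cO(\epsilon^{-4})$\\
\quad given a bound $\|z\|\ge\sigma$ & $\cO(\epsilon^{-2}\sigma^{-2})$\\
One-class SVM, pure & $\cO(\epsilon^{-2}\lambda^{-4})$\\
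One-class SVM, mixed &
$\cO(\epsilon^{-2}\lambda^{-5}\log^3\frac{2}{\lambda\epsilon})$
\end{tabular}
\end{ruledtabular}
\caption{\label{tab}The number of tests depends on neither $M$ nor $d$. Here
$z\neq0$ is the centered new state. The degenerate case $z=0$ is treated in
Appendix~\ref{app:limits}.}
\end{table}

For fixed $\epsilon$ and $\lambda$ the total cost is thus $\cO(\log(Md))$.
Reference~\cite{LR} also lets $1/\epsilon$ and $1/\lambda$ grow
logarithmically. The total cost is then polylogarithmic, as it is there once
state copies and repetitions are counted. We need no assumption on ranks or
postselection probabilities. The mixed state bounds answer the question in
Section~IV of \cite{LR} about the dependence on $M$.

Our tools are classical. The recursion we use for the SVM is the randomised
Kaczmarz iteration \cite{SV}. The closest earlier analyses are those of Shao
and Montanaro \cite{SM}, who run it with sampled inner products, and of
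Epperly, Goldshlager and Webber \cite{EGW}, who obtain ridge regression from
it by damping and averaging. Unbiased kernel estimates were used in gradient
methods in \cite{CSS,dai}. Inverting a matrix by random stopping goes back to
von Neumann and Ulam \cite{FL}, and our formula for the mean is a discrete
analogue of the identity between ridge regression and gradient flow at an
exponentially distributed time \cite{jolakoski}. What we add is the
combination of these ideas with a short bound on the measurement noise,
Eq.~\eqref{eq:drift}, which makes a convergence analysis unnecessary.

Section~\ref{sec:classical} recalls the proximity measures. We treat pure
states in Section~\ref{sec:pure} and mixed states in Section~\ref{sec:mixed},
and compare with the earlier derivation in Section~\ref{sec:discussion}.

\section{Proximity measures in classical machine learning}
\label{sec:classical}
Labels $1,\dots,M$ refer to training data and label $0$ to the new datum. A
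random label is always uniform on $\{1,\dots,M\}$.

\subsection{Kernel PCA}
Let $\psi_0,\dots,\psi_M$ be complex unit vectors. The centroid is
$\mu=\frac1M\sum_{i=1}^M\psi_i$, the centered new datum is $z=\psi_0-\mu$,
and the covariance matrix is
$C=\frac1{M-1}\sum_{i=1}^M(\psi_i-\mu)(\psi_i-\mu)^\dagger$. For $z\ne0$ the
proximity measure of \cite{LR} is
\begin{equation}\label{eq:pca}
f=1-Q/D,\qquad Q=z^\dagger Cz,\qquad D=\|z\|^2 .
\end{equation}
Since $Q$ is the sample variance of the numbers $\ip{z}{\psi_i}$, it is an
average over pairs of distinct labels \cite{hoeffding},
\begin{equation}\label{eq:pairs}
Q=\tfrac12\,\E_{i\ne j}\,|\ip{z}{\psi_i-\psi_j}|^2,
\end{equation}
as one checks by expanding the square. Also $0\le1-\|\mu\|\le\|z\|$, so
\begin{equation}\label{eq:small}
0\le\frac QD\le\tr C=\frac{M}{M-1}\,(1-\|\mu\|^2)\le4\sqrt D .
\end{equation}

\subsection{One-class SVM}
Let $\phi_0,\dots,\phi_M$ be vectors of norm at most one in a real Euclidean
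space, and let $K_{ij}=\ip{\phi_i}{\phi_j}$. Write $K$ for the $M\times M$
matrix of training entries and $\vec e=(1,\dots,1)^T$. With the bias fixed to
one, as in \cite{LR}, the SVM is defined by
\begin{equation}\label{eq:svm}
(K+\lambda M\mathbf 1)\vec\alpha=\vec e,\qquad
h=1-\sum_{i=1}^M\alpha_iK_{i0}.
\end{equation}
The solution is unique because $K$ is positive semidefinite. The proximity
measure of \cite{LR} is $|h|$ for pure states and $h^2$ for mixed states.

We shall recognise $h$ through the affine map
\begin{equation}
T(w)=\frac1M\sum_{i=1}^M\bigl(1-\ip{\phi_i}{w}\bigr)\phi_i .
\end{equation}
If $T(w)=\lambda w$, then the numbers
$\alpha_i=(1-\ip{\phi_i}{w})/(\lambda M)$ satisfy $w=\sum_i\alpha_i\phi_i$,
and so they solve Eq.~\eqref{eq:svm}. Thus
\begin{equation}\label{eq:fixed}
T(w)=\lambda w\quad\Longrightarrow\quad h=1-\ip{\phi_0}{w}.
\end{equation}

\section{Pure state anomaly detection}\label{sec:pure}
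As in \cite{LR}, we can apply unitaries $U_i$ with
$U_i\ket0=\ket{\psi_i}$, and also
$\ket0\bra0\otimes U_i+\ket1\bra1\otimes U_j$ for any two labels. Each such
call counts as one state preparation. That work further assumes the unitary
$\sum_i\ket i\bra i\otimes U_i$, which we do not need. We use two standard
overlap tests.

The \emph{swap test} \cite{buhrman} measures the swap operator on
$\rho_i\otimes\rho_j$, where $\rho_i=\ket{\psi_i}\bra{\psi_i}$. It uses
$\cO(\log d)$ gates and returns $\pm1$ with mean $\tr(\rho_i\rho_j)$.

The \emph{Hadamard test} prepares two copies of
\begin{equation}\label{eq:had}
\bigl(\ket0\ket{\psi_i}+\ket1\ket{\psi_j}\bigr)/\sqrt2
\end{equation}
and measures Pauli $X$ on the first qubit of one copy and Pauli $Y$ on that of
the other. Since $X+\mathrm iY=2\ket0\bra1$, the two outcomes form a complex
number of modulus $\sqrt2$ with mean $\ip{\psi_i}{\psi_j}$.

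Every test is run on fresh states. Drawing and writing its labels takes
$\cO(\log M)$ operations, and our algorithms spend $\cO(1)$ arithmetic
operations on its outcome. This gives the stated cost per test, so it remains
to count tests.

\subsection{Quantum kernel PCA (pure state)}\label{sec:purepca}
For a random label $k$, the vector $\psi_0-\psi_k$ has mean $z$. Hence, with
$k,l$ independent and random,
\begin{align}
D&=\E\,\ip{\psi_0-\psi_k}{\psi_0-\psi_l},\nonumber\\
\ip{z}{\psi_i-\psi_j}&=\E\,\ip{\psi_0-\psi_k}{\psi_i-\psi_j}.
\end{align}
Four Hadamard tests therefore give an unbiased sample of either quantity, with
squared modulus at most $32$. By Eq.~\eqref{eq:pairs} we can then estimate
both $D$ and $Q$, and only the division needs care.

Choose $\sigma\in[\epsilon,1]$ to be a known lower bound on $\|z\|$, or take
$\sigma=\epsilon$ if there is no such bound. Put $D_+=\max(D,\sigma^2)$. If
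$D_+\ne D$ then $D<\epsilon^2$, so Eq.~\eqref{eq:small} shows that
$|Q/D-Q/D_+|\le4\epsilon$ in all cases.

Let $\hat D$ be the real part of the average of
$\lceil(\epsilon\sigma)^{-2}\rceil$ samples of $D$. Then
$\E|\hat D-D|\le6\epsilon\sigma$.

For $Q$, draw a random pair $i\ne j$. Form two independent averages $A,A'$,
each of $\lceil\sigma^{-2}\rceil$ samples of $\ip{z}{\psi_i-\psi_j}$. Given
the pair, each has second moment at most $4D+32\sigma^2\le36D_+$. So
$\frac12\mathrm{Re}(A^*A')$ has mean $Q$ and second moment at most
$(18D_+)^2$. The average $\hat Q$ of $\lceil\epsilon^{-2}\rceil$ independent
repetitions obeys $\E|\hat Q-Q|\le18\epsilon D_+$.

We output $1-\hat Q/\hat D_+$, where $\hat D_+=\max(\hat D,\sigma^2)$. By
Markov's inequality, with probability at least $2/3$ both
$|\hat Q-Q|=\cO(\epsilon D_+)$ and $|\hat D_+-D_+|=\cO(\epsilon\sigma)$. As
$\epsilon\sigma\le\sigma^2\le\hat D_+$, this implies $D_+=\cO(\hat D_+)$.
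Using Eq.~\eqref{eq:small} and $\sigma\le\sqrt{D_+}$, we get
\begin{align}
\biggl|\frac{\hat Q}{\hat D_+}-\frac Q{D_+}\biggr|
&\le\frac{|\hat Q-Q|+4\sqrt{D_+}\,|\hat D_+-D_+|}{\hat D_+}\nonumber\\
&=\cO(\epsilon).
\end{align}
After rescaling $\epsilon$ by an absolute constant, we obtain $f$ to error
$\epsilon$ from $\cO(\epsilon^{-2}\sigma^{-2})$ tests. This is never more than
$\cO(\epsilon^{-4})$.

\subsection{Quantum one-class SVM (pure state)}\label{sec:puresvm}
The kernel is $K_{ij}=|\ip{\psi_i}{\psi_j}|^2=\tr(\rho_i\rho_j)$. Its feature
vectors are $\phi_i=\rho_i$, in the real space of Hermitian matrices with the
trace inner product. Averaging $\lceil6/\lambda\rceil$ swap tests gives a real
estimate $G(i,j)$ with
\begin{equation}\label{eq:G}
\E\,G(i,j)=K_{ij},\qquad\operatorname{Var}G(i,j)\le\lambda/6 .
\end{equation}
The argument below uses only Eq.~\eqref{eq:G} and $\|\phi_i\|\le1$.

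\subsubsection{Algorithm}
Draw an integer $N\ge0$ with probabilities
$p_n=\lambda(1+\lambda)^{-n-1}$, and independent random labels
$i_1,\dots,i_N$. Compute in turn, for $t=1,\dots,N$,
\begin{equation}\label{eq:rec}
r_t=1-\sum_{s<t}r_s\,G(i_s,i_t),
\end{equation}
and finish with one more such step for the new state,
\begin{equation}
R=1-\sum_{s\le N}r_s\,G(i_s,0).
\end{equation}
Every $G$ is a fresh estimate, even when labels repeat. We claim that
\begin{equation}\label{eq:claim}
\E(1-R)^2\le8/\lambda,\qquad \E R=h .
\end{equation}

For the proof, let Eq.~\eqref{eq:rec} run for all $t\ge1$, independently of
$N$, and set
\begin{equation}
w_t=\sum_{s\le t}r_s\phi_{i_s},\qquad
\Phi_t=2\|w_t\|^2+\sum_{s\le t}r_s^2 .
\end{equation}
Given the first $t$ steps and the label $i_{t+1}$, the number $r=r_{t+1}$ has
mean $1-x$, where $x=\ip{\phi_{i_{t+1}}}{w_t}$, and variance
$v\le\frac\lambda6\sum_{s\le t}r_s^2\le\frac\lambda6\Phi_t$.

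\subsubsection{Second moment}
We have $\Phi_{t+1}-\Phi_t\le4xr+3r^2$. The conditional mean of the right-hand
side is
\begin{align}
4x(1-x)+3(1-x)^2+3v&=4-(1+x)^2+3v\nonumber\\
&\le4+\tfrac\lambda2\Phi_t .\label{eq:drift}
\end{align}
Since $\Phi_0=0$, induction gives
$\E\Phi_t\le\frac8\lambda[(1+\frac\lambda2)^t-1]$. The geometric series
$\sum_np_n(1+\frac\lambda2)^n$ equals $2$, so $\E\Phi_N\le8/\lambda$. Given
$N$ and the first $N$ steps, the second moment of $1-R$ is at most
\begin{equation}
\ip{\phi_0}{w_N}^2+\frac\lambda6\sum_{s\le N}r_s^2\le\Phi_N .
\end{equation}
This proves the first claim.

\subsubsection{Mean}
Because $T$ is affine, the vectors $m_t=\E w_t$ satisfy
$m_{t+1}=m_t+T(m_t)$, with $m_0=0$. Let $w=\E w_N=\sum_np_nm_n$. The sum
converges absolutely because $\E\Phi_N$ is finite. From
$(1+\lambda)p_{n+1}=p_n$ we find
\begin{equation}\label{eq:renewal}
(1+\lambda)w=\sum_{n\ge0}p_nm_{n+1}=w+T(w).
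\end{equation}
So $T(w)=\lambda w$, and Eq.~\eqref{eq:fixed} gives
$\E R=1-\ip{\phi_0}{w}=h$. This proves the second claim.

\subsubsection{Resource count}
By Eq.~\eqref{eq:claim} and Chebyshev's inequality, the average of
$\lceil48/(\lambda\epsilon^2)\rceil$ independent runs is within $\epsilon$ of
$h$ with probability at least $5/6$. Its modulus is then within $\epsilon$ of
$|h|$. One run uses $N(N+1)/2$ estimates $G$, and this number has mean
$(1+\lambda)/\lambda^2$. We abort if the total number of tests would exceed
six times its mean, which has probability at most $1/6$. Thus
$\cO(\epsilon^{-2}\lambda^{-4})$ swap tests suffice.

\section{Mixed state anomaly detection}\label{sec:mixed}
Now let $\rho_0,\dots,\rho_M$ be arbitrary density matrices. Both algorithms
see the states only through estimates of inner products, so it is enough to
supply these estimates.

\subsection{Quantum kernel PCA (mixed state)}
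In the model of \cite{LR}, the state $\rho_i$ is produced from $\ket0$ by a
channel with Kraus operators $E^{(i)}_l$. One can also apply the channels with
Kraus operators $\ket0\bra0\otimes E^{(i)}_l+\ket1\bra1\otimes E^{(j)}_l$. The
proximity measure is Eq.~\eqref{eq:pca} with every $\ip{\psi_i}{\psi_j}$
replaced by $\sum_l\bra0E_l^{(i)\dagger}E_l^{(j)}\ket0$. (The normalisation
printed in \cite{LR} has a stray factor in its cross term. We use the one that
reduces to the pure state formula, as that work requires.)

These numbers are the inner products of the unit vectors
\begin{equation}
\ket{\psi_i}=\sum_lE_l^{(i)}\ket0\otimes\ket l .
\end{equation}
Applied to $\ket+\ket0$, the given channel produces the state in
Eq.~\eqref{eq:had} with the register $\ket l$ traced out. The Hadamard test
measures only the first qubit, so its statistics are unaffected. Hence
Section~\ref{sec:purepca} applies unchanged, with the same number of tests.

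\subsection{Quantum one-class SVM (mixed state)}
Here we are given copies of the states, and the kernel of \cite{LR} is the
superfidelity
\begin{equation}
K_{ij}=\tr(\rho_i\rho_j)+g_ig_j,\qquad g_i=\sqrt{1-\tr\rho_i^2}.
\end{equation}
It has unit feature vectors $\phi_i=(\rho_i,g_i)$. The only new point is the
square root. For an integer $L\ge2$, Appendix~\ref{app:root} gives numbers
$g_i'\in[0,g_i]$ such that the kernel $K'$ of the vectors $(\rho_i,g_i')$ has
two properties. Its SVM output $h'$ is within $\cO(\lambda^{-2}L^{-1/2})$ of
$h$, and an estimate obeying Eq.~\eqref{eq:G} for $K'$ takes
$\cO(\lambda^{-1}\log^3L)$ swap tests on average.

We run the algorithm of Section~\ref{sec:puresvm} on $K'$, with $L$ of order
$\lambda^{-4}\delta^{-2}$. This yields $h$ to error $\delta$ from
$\cO(\delta^{-2}\lambda^{-4}\log^3L)$ tests. Equation~\eqref{eq:claim},
applied with the exact entries of $K$, shows that
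$|h|\le1+\sqrt{8/\lambda}\le4/\sqrt\lambda$. The choice
$\delta=\epsilon\sqrt\lambda/9$ therefore gives the proximity measure $h^2$ to
error $\delta(2|h|+\delta)\le\epsilon$. The number of tests is
$\cO(\epsilon^{-2}\lambda^{-5}\log^3\frac2{\lambda\epsilon})$, which completes
the proof of Table~\ref{tab}.

\section{Discussion}\label{sec:discussion}
The two logarithms in the result of \cite{LR} have different origins. The one
in $d$ comes from the overlap tests. The one in $M$ is only the length of a
label. Once this is seen, the postselection circuits give way to the average
in Eq.~\eqref{eq:pairs}. Kernel exponentiation, phase estimation, matrix
inversion and coherent readout all give way to Eqs.~\eqref{eq:drift} and
\eqref{eq:renewal}. Unlike the classical analyses in \cite{GST,SM,chen,EGW},
the proof never bounds the distance from an iterate to the solution, and it
has no step size or burn-in time to choose.

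We have not tried to optimise the constants or the power of $1/\lambda$. Some
dependence on $\lambda$ is unavoidable, as Appendix~\ref{app:limits} shows,
and it would be interesting to find the optimal one.

\appendix
\section{Estimating the superfidelity kernel}\label{app:root}
We sample a random term of a power series, as in \cite{CSS,mendo}. Let
$c_k=|\binom{1/2}{k}|=\cO(k^{-3/2})$. The binomial series
$\sqrt{1-q}=1-\sum_{k\ge1}c_kq^k$ holds on $[0,1]$, and $q=1$ gives
$\sum_kc_k=1$. So $g_i=\sum_{k\ge1}c_k(1-q_i^k)$ with $q_i=\tr\rho_i^2$. Let
$g_i'$ be the sum of the first $L$ terms. Then $0\le g_i'\le g_i\le1$ and
$g_i-g_i'=\cO(L^{-1/2})$, so the entries of $K$ and $K'$ differ by at most
some $\eta=\cO(L^{-1/2})$.

To compare $h$ and $h'$, write $h=1-\vec\kappa^{\,T}B\vec e$ with
$\kappa_i=K_{i0}$ and $B=(K+\lambda M\mathbf 1)^{-1}$, and likewise for $h'$.
Both kernels are positive semidefinite, so $\|B\|,\|B'\|\le1/(\lambda M)$. We
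also have $\|\vec e\|,\|\vec\kappa'\|\le\sqrt M$,
$\|\vec\kappa-\vec\kappa'\|\le\eta\sqrt M$ and $\|K-K'\|\le\eta M$. The
identity $B-B'=B(K'-K)B'$ then gives
\begin{equation}
|h-h'|\le\eta/\lambda+\eta/\lambda^2=\cO(\lambda^{-2}L^{-1/2}).
\end{equation}

To sample $g_i'$, draw $k\ge1$ with probability $1/(k(k+1))$. If $k>L$, return
zero. Otherwise run $k$ swap tests on copies of $\rho_i\otimes\rho_i$, let $P$
be the product of their outcomes, and return $k(k+1)c_k(1-P)$. Since $P$ has
mean $q_i^k$, this sample has mean $g_i'$. Its second moment is at most
$4\sum_{k\le L}k(k+1)c_k^2=\cO(\log L)$, and its expected number of tests is
$\sum_{k\le L}1/(k+1)=\cO(\log L)$.

Now add the outcome of one swap test on $\rho_i\otimes\rho_j$ to the product
of independent samples of $g_i'$ and $g_j'$. The result has mean $K'_{ij}$ and
variance $\cO(\log^2L)$. An average of $\cO(\lambda^{-1}\log^2L)$ such results
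satisfies Eq.~\eqref{eq:G}, at an expected cost of $\cO(\lambda^{-1}\log^3L)$
tests.

\section{The cases $z=0$ and $\lambda\to0$}\label{app:limits}
The vector $z$ vanishes exactly when all $M+1$ vectors $\psi_i$ coincide.
Equation~\eqref{eq:pca} is then undefined, and \cite{LR} sets $f=0$. By
Eq.~\eqref{eq:small}, $f\to1$ as $z\to0$, so this convention is discontinuous
and needs a promise that either $z=0$ or $\|z\|\ge\sigma$. A lower bound of
this kind is implicit in \cite{LR}, where the centered state is prepared with
probability $\|z\|^2/4$. In a Hadamard test on the labels $0$ and $k$, with
$k$ random, the $X$ outcome is $-1$ with probability
$\E\|\psi_0-\psi_k\|^2/4$. This is zero in the first case and at least
$\sigma^2/4$ in the second. So $\cO(\sigma^{-2})$ further tests decide between
the two with any fixed confidence.

For the SVM, no bound can hold uniformly in $\lambda$, even with $M=3$ and
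$d=2$. Take the training states $\cos(j\theta)\ket0+\sin(j\theta)\ket1$ for
$j=-1,0,1$, prepared by rotations, and the new state $\ket1$. At $\theta=0$ we
have $h=1$ for every $\lambda$. For small $\theta>0$ the three projectors
$\rho_i$ form a basis of the real symmetric $2\times2$ matrices. As
$\lambda\to0$, the matrix $w=\sum_i\alpha_i\rho_i$ then tends to the unique
solution of $\tr(\rho_iw)=1$ in that space, which is the identity. Hence
$h\to0$. The preparation unitaries of the two instances differ by
$\cO(\theta)$ in norm, so telling them apart takes $\Omega(1/\theta)$ calls,
and $\theta$ is arbitrarily small.

\begin{thebibliography}{99}
\bibitem{chandola} V. Chandola, A. Banerjee and V. Kumar, \emph{Anomaly
detection: A survey}, ACM Comput. Surv. \textbf{41}, 15 (2009).
\bibitem{LR} N. Liu and P. Rebentrost, \emph{Quantum machine learning for
quantum anomaly detection}, Phys. Rev. A \textbf{97}, 042315 (2018),
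arXiv:1710.07405.
\bibitem{hoffmann} H. Hoffmann, \emph{Kernel PCA for novelty detection},
Pattern Recognit. \textbf{40}, 863 (2007).
\bibitem{choi} Y.-S. Choi, \emph{Least squares one-class support vector
machine}, Pattern Recognit. Lett. \textbf{30}, 1236 (2009).
\bibitem{LMR} S. Lloyd, M. Mohseni and P. Rebentrost, \emph{Quantum principal
component analysis}, Nat. Phys. \textbf{10}, 631 (2014).
\bibitem{HHL} A. W. Harrow, A. Hassidim and S. Lloyd, \emph{Quantum algorithm
for linear systems of equations}, Phys. Rev. Lett. \textbf{103}, 150502
(2009).
\bibitem{guo} M.-C. Guo \emph{et al.}, \emph{Quantum algorithms for anomaly
detection using amplitude estimation}, arXiv:2109.13820.
\bibitem{yuan} Y. Yuan, M. Minervini, M. M. Wilde and N. Liu, \emph{Quantum
spectral anomaly detection}, arXiv:2607.05307.
\bibitem{ding} C. Ding, T.-Y. Bao and H.-L. Huang, \emph{Quantum-inspired
support vector machine}, arXiv:1906.08902.
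\bibitem{chia} N.-H. Chia, A. Gily\'en, T. Li, H.-H. Lin, E. Tang and C. Wang,
\emph{Sampling-based sublinear low-rank matrix arithmetic framework for
dequantizing quantum machine learning}, arXiv:1910.06151.
\bibitem{GST} A. Gily\'en, Z. Song and E. Tang, \emph{An improved
quantum-inspired algorithm for linear regression}, arXiv:2009.07268.
\bibitem{SM} C. Shao and A. Montanaro, \emph{Faster quantum-inspired
algorithms for solving linear systems}, arXiv:2103.10309.
\bibitem{chen} T. Chen, J. L. Kim, A. Ray, S. Chakrabarti, D. Herman and
N. Kumar, \emph{A simple analysis of a quantum-inspired algorithm for solving
low-rank linear systems}, arXiv:2508.13108.
\bibitem{gentinetta} G. Gentinetta, A. Thomsen, D. Sutter and S. Woerner,
\emph{The complexity of quantum support vector machines}, arXiv:2203.00031.
\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz
algorithm with exponential convergence}, J. Fourier Anal. Appl. \textbf{15},
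262 (2009).
\bibitem{EGW} E. N. Epperly, G. Goldshlager and R. J. Webber,
\emph{Randomized Kaczmarz with tail averaging}, arXiv:2411.19877.
\bibitem{CSS} N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir, \emph{Online
learning of noisy data with kernels}, arXiv:1005.2296.
\bibitem{dai} B. Dai \emph{et al.}, \emph{Scalable kernel methods via doubly
stochastic gradients}, arXiv:1407.5599.
\bibitem{FL} G. E. Forsythe and R. A. Leibler, \emph{Matrix inversion by a
Monte Carlo method}, Math. Tables Aids Comput. \textbf{4}, 127 (1950).
\bibitem{jolakoski} P. Jolakoski, \emph{Ridge regression from Poisson
resetting: A renewal perspective on spectral regularization},
arXiv:2605.30059.
\bibitem{hoeffding} W. Hoeffding, \emph{A class of statistics with
asymptotically normal distribution}, Ann. Math. Statist. \textbf{19}, 293
(1948).
\bibitem{buhrman} H. Buhrman, R. Cleve, J. Watrous and R. de Wolf,
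\emph{Quantum fingerprinting}, Phys. Rev. Lett. \textbf{87}, 167902 (2001).
\bibitem{mendo} L. Mendo, \emph{An asymptotically optimal Bernoulli factory
for certain functions that can be expressed as power series},
arXiv:1612.08923.
\end{thebibliography}

\end{document}
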